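# A Short Derivation of the On-Line AdaTron Learning Curves for a Non-Monotonic Teacher

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the result of Inoue and Nishimori on AdaTron learning from a reversed-wedge teacher. The conventional algorithm misses the smallest possible generalization error, whereas an optimized learning rate attains it for every sufficiently wide wedge. We use the cotangent of the angle between teacher and student as the order parameter. Its drift is the integral of a total derivative, and under the optimized rate its square grows asymptotically linearly. The learning curve then follows from the limit of one ratio. We also determine which initial conditions lead to this curve.

## I. INTRODUCTION

An on-line learner uses each example once and then discards it. If the student cannot represent the teacher, some error survives any amount of training. One then asks whether an algorithm reaches the smallest error available to the student, and how fast.

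A standard test case is a simple perceptron taught by a non-monotonic perceptron with a reversed wedge of width $a$. Watkin and Rau [1] considered off-line learning from such a teacher. Inoue, Nishimori and Kabashima [2] treated the on-line perceptron and Hebbian rules and optimized their learning rates. For a monotonic teacher, Biehl and Riegler [3] had found that the AdaTron rule [4] gives an error proportional to $1/\alpha$, where $\alpha$ is the number of examples per weight. Mace and Coolen [5] review that case.

Inoue and Nishimori [6] applied the AdaTron rule to the non-monotonic teacher (see also [7]). Their main result is that the optimized rate brings the error to its value at perfect alignment as $\alpha^{-1/2}$, and that this value is the best possible above a critical width. Two statements accompany it: the conventional rate converges exponentially to a non-optimal error, and a rate proportional to $1/\alpha$ can replace the optimized one. Their derivation evaluates two Gaussian averages in terms of error functions and expands them near perfect alignment, where the leading terms cancel. It then solves the truncated equation and inserts an expansion of the error from Ref. [2]. Convergence is assumed, or read from numerical flows.

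Here one change of variable replaces those evaluations and expansions. The main result needs only a one-dimensional integral for the error, a boundary term for the drift, and one passage to the limit under an average. We also prove the two accompanying statements and the corresponding laws for the learnable rule.

The ingredients have precedents. The ratio of the parallel and perpendicular components of the student is familiar from Hebbian learning [8]. Our boundary term is Gaussian integration by parts [9], which also enters the Bayesian optimization of update rules [10,11]. Damian *et al.* [12] read the optimized drift as a signal-to-noise ratio. The convexity of the AdaTron cost is well known, and Diakonikolas *et al.* [13] show that convex costs fail under adversarial label noise. The argument of Sec. V B is of a kind that goes back to Chung [14].

As in Ref. [6], all statements concern the order-parameter equations of the infinite system. We do not revisit the numerical comparisons made there with other algorithms. Two corrections to the published result are needed, one to a prefactor and one concerning the initial overlap. Both are explained in Sec. IV.

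Section II computes the generalization error. Section III derives the flow and treats the conventional rate. Section IV proves the main result, without using Secs. III A and III B. Section V deals with rates that do not involve $a$, and Sec. VI concludes.

## II. THE MODEL SYSTEM

The input $\mathbf x$ is uniform on the unit sphere of $\mathbb R^N$. The teacher has a unit weight vector $\mathbf J^0$, and the student has weights $\mathbf J$. Put
$$
l=\frac{|\mathbf J|}{\sqrt N},\qquad R=\frac{\mathbf J\cdot\mathbf J^0}{|\mathbf J|},\qquad v=\sqrt N\,\mathbf J^0\cdot\mathbf x,\qquad u=\frac{\mathbf J\cdot\mathbf x}{l}.
$$
The student answers $\operatorname{sign}u$ and the teacher answers $T(v)=\operatorname{sign}[v(a^2-v^2)]$, with $0<a\le\infty$. The learnable rule $T(v)=\operatorname{sign}v$ is the case $a=\infty$. Initially $l>0$ and $|R|<1$.

For $N\to\infty$ we have $u=Rv+sz$, where $s=\sqrt{1-R^2}$ and $v,z$ are independent standard Gaussians. Brackets denote their average. We write $\phi$ for the standard Gaussian density, $H(t)=\int_t^\infty\phi$ and $\Delta=e^{-a^2/2}$. The sign $\sim$ means that the ratio tends to one, and $c,C$ are positive constants.

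Our variables are
$$
w=\frac Rs,\qquad y=\frac us=wv+z .
$$
Perfect alignment is $w=\infty$. The indicator of a mistake is $\chi=\Theta(-yT(v))$, where $\Theta$ is the step function.

Averaging $\chi$ over $z$ gives the generalization error $\epsilon(w)=\langle H(wvT(v))\rangle$. Hence $\epsilon(\infty)=2H(a)$. With $\rho(v)=vT(v)e^{-(1+w^2)v^2/2}$, its derivative is elementary:
$$
\epsilon'(w)=-\frac1\pi\int_0^\infty\rho(v)\,dv=-\frac{1-2\Delta^{1+w^2}}{\pi(1+w^2)} . \tag{1}
$$
Therefore
$$
\epsilon(w)-2H(a)=\frac1\pi\int_w^\infty\frac{1-2\Delta^{1+t^2}}{1+t^2}\,dt\;\sim\;\frac1{\pi w}\qquad(w\to\infty). \tag{2}
$$

The integral in Eq. (2) increases continuously with $a$. It is positive for all $w$ if $a\ge a_{c1}=\sqrt{2\log2}$. At $w=0$ it equals $\frac12-2H(a)$, which is negative for small $a$. So there is a threshold $a_{c2}\in(0,a_{c1}]$ such that *$2H(a)$ is the best possible error exactly when $a\ge a_{c2}$*. Its numerical value, about $0.8$ [2], is not needed below.

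## III. LEARNING DYNAMICS

The AdaTron update with learning rate $g$ is $\mathbf J\to\mathbf J-gu\chi\,\mathbf x$. One example changes $l^2$ by $(g^2-2gl)u^2\chi/N$ and $lR$ by $-guv\chi/N$, and it advances $\alpha$ by $1/N$. The order-parameter equations are the averages of these increments. With $\gamma=g/l$, $Q=\langle u^2\chi\rangle$ and a dot for $d/d\alpha$, they read
$$
\dot l=\tfrac12\gamma(\gamma-2)Q\,l,\qquad \dot R=\gamma\langle u(Ru-v)\chi\rangle-\tfrac12\gamma^2RQ . \tag{3}
$$
These are Eqs. (4) and (5) of Ref. [6]. (The average $\langle uv\chi\rangle$ is printed there with an extra factor $T(v)$, which would make it vanish by symmetry.)

Since $dw/dR=s^{-3}$ and $Ru-v=s^2(wz-v)$, the second equation becomes
$$
\dot w=\gamma K-\tfrac12\gamma^2wL,\qquad K=\langle y(wz-v)\chi\rangle,\qquad L=\langle y^2\chi\rangle=(1+w^2)Q . \tag{4}
$$

To find $K$, note that the density $P(v,y)=\phi(v)\phi(y-wv)$ satisfies $\partial_vP=(wz-v)P$. The $v$ integral is thus a boundary term. By the symmetry $(v,y)\to(-v,-y)$ we may take $y>0$, where mistakes occur for $v\in(-a,0)\cup(a,\infty)$. This gives
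$$
K=2\int_0^\infty y\,[P(0,y)-P(-a,y)-P(a,y)]\,dy=\frac1\pi-2\phi(a)\langle|z+aw|\rangle , \tag{5}
$$
with $K=1/\pi$ for $a=\infty$. In particular $d|w|/d\alpha\le C|\gamma|(1+|w|)$, so solutions exist as long as $\gamma$ is locally bounded.

We never need to evaluate $L$. The function $Q$ is continuous with $0<Q\le1$. As $R\to1$ we have $u\to v$, so dominated convergence gives
$$
Q\to M=\langle v^2\Theta(|v|-a)\rangle=2H(a)+2a\phi(a).
$$
Likewise $Q\to1-M$ as $R\to-1$. For finite $a$, with $b=4a\phi(a)$, we therefore have
$$
K=-\tfrac12bw+O(1),\qquad L\sim Mw^2\qquad(w\to\infty). \tag{6}
$$
For $a=\infty$ and $w>0$, the substitution $t=wv$ gives instead
$$
wL=2\int_0^\infty\phi(t/w)\,\langle(z-t)_+^2\rangle\,dt\;\uparrow\;\tfrac23\phi(0)\langle z_+^3\rangle=\frac2{3\pi}\qquad(w\to\infty), \tag{7}
$$
where $z_+=\max(z,0)$.

For finite $a$, Eq. (5) shows that $K$ decreases strictly on $w\ge0$, from $(1-2\Delta)/\pi$ to $-\infty$. It thus has one positive zero $w_c$ when $a_{c1}<a<\infty$. For all other $a$ it has none, and we set $w_c=0$. In every case $K\neq0$ for $w>w_c$. We denote the corresponding overlap by $R_c$.

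The two subsections below concern the conventional rate $g=1$. Then
$$
\dot l=-\frac Ql\left(l-\tfrac12\right), \tag{8}
$$
so $l$ moves monotonically toward $\frac12$ and has a limit $l_0>0$.

### A. Learnable case

For $a=\infty$, Eq. (4) can be written as
$$
\dot w=\frac{\gamma(3-\gamma)}{3\pi}+\tfrac12\gamma^2r(w),\qquad r=\frac2{3\pi}-wL .
$$
By Eq. (7), $r\ge0$ everywhere. Also $r=O(w^{-2})$ as $w\to\infty$, because $\phi(0)-\phi(t/w)\le t^2/w^2$.

Suppose that $\gamma\to\gamma_0\in(0,3)$. The first term forces $w\to\infty$, and then $\dot w\to\gamma_0(3-\gamma_0)/3\pi$. By Eq. (2),
$$
\epsilon\sim\frac3{\gamma_0(3-\gamma_0)\,\alpha}. \tag{9}
$$

To apply this to $g=1$ we must exclude $l_0\le\frac13$. In that case $\gamma\ge3$ at all times, so $\dot w\le Cw^{-2}$ for $w\ge1$, and $w^3\le C(1+\alpha)$. Since $Q\ge c/\max(1,w)^3$ by Eq. (7), we would have $\dot l\ge Q/2\ge c/(1+\alpha)$. This contradicts the boundedness of $l$.

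Hence *conventional learning of the learnable rule obeys Eq. (9) with $\gamma_0=1/l_0$, from every initial condition*. The coefficient is $3/2$ for $l_0=1/2$, as in Ref. [3], and takes its least value $4/3$ at $l_0=2/3$.

### B. Unlearnable case

For finite $a$, $Q$ is bounded away from zero. Equation (8) then shows that $l\to\frac12$ and $\gamma\to2$ exponentially.

The function $L=\langle\min(yT,0)^2\rangle$ is uniformly convex:
$$
L'=2\langle vy\chi\rangle,\qquad L''=2\langle v^2H(wvT)\rangle\ge\kappa=\min(M,1-M)>0 .
$$
Indeed, $H(wvT)\ge\frac12$ on $|v|>a$ if $w\ge0$, and on $|v|<a$ if $w\le0$. Let $w_0$ be the unique minimizer of $L$. Since $K=wL-\frac12(1+w^2)L'$, Eq. (4) is a perturbed gradient descent,
$$
\dot w=-\tfrac12\gamma(1+w^2)\,[L'(w)+(\gamma-2)Qw].
$$
Once $|\gamma-2|\le\kappa/2$, the distance $d=|w-w_0|$ satisfies, wherever it is nonzero,
$$
\dot d\le-\tfrac12\gamma(1+w^2)\left(\tfrac12\kappa d-|w_0|\,|\gamma-2|\right).
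$$
Thus $d$ decreases whenever $d>|w_0|$, so $w$ is bounded. It follows that $\dot d\le-cd+C|\gamma-2|$, and $w\to w_0$ exponentially.

It remains to show that $w_0$ does not minimize $\epsilon$. Suppose that a finite $w$ does. Then $\int_0^\infty\rho=0$ by Eq. (1). Moreover $w<0$, since otherwise $\epsilon'<0$ on $(w,\infty)$. Now $\chi=1-\Theta(vy)$ for $|v|<a$ and $\chi=\Theta(vy)$ for $|v|>a$, so
$$
\tfrac12L'(w)=(1-M)w-\frac1\pi\int_0^\infty dy\,ye^{-y^2/2}\int_0^\infty dv\,\rho(v)e^{wvy}.
$$
The factor $e^{wvy}$ decreases in $v$, and $\rho$ changes from positive to negative at $v=a$. The inner integral is therefore at least $e^{way}\int_0^\infty\rho=0$. Hence $L'(w)<0$ and $w\ne w_0$.

We conclude that *for every finite $a$ and every initial condition, the error of conventional AdaTron learning converges exponentially to $\epsilon(w_0)$, which is strictly larger than the best possible error*.

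## IV. OPTIMIZATION

The optimized rate of Ref. [6] maximizes $\dot R$, or equivalently $\dot w$. For $w>0$, Eq. (4) gives
$$
\gamma_{\rm opt}=\frac K{wL},\qquad \frac{d(w^2)}{d\alpha}=\frac{K^2}L . \tag{10}
$$

Let $a$ be finite and $w(0)>w_c$. The ratio $K^2/L$ is continuous and positive on $[w(0),\infty)$, and it tends to $b^2/4M$ by Eq. (6). It therefore lies between two positive constants. So the solution exists for all $\alpha$, it tends to infinity, and $w^2\sim b^2\alpha/4M$. For $a=\infty$ the same reasoning applies to $\dot w=1/(2\pi^2wL)$, which tends to $3/4\pi$ by Eq. (7).

Inserting these limits in Eq. (2) proves the main result. *With the optimized rate and any initial overlap $R(0)>R_c$,*
$$
\epsilon-2H(a)\sim\frac{2\sqrt M}{\pi b}\,\frac1{\sqrt\alpha}\quad(a<\infty),\qquad\quad \epsilon\sim\frac4{3\alpha}\quad(a=\infty). \tag{11}
$$
*The limiting error is the best possible for every $a\ge a_{c2}$, including $a=a_{c1}$.*

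We now explain the two corrections. First, the prefactor in Eq. (11) is
$$
\frac{2\sqrt M}{\pi b}=\frac{\sqrt2}\pi\sqrt{\frac{2\pi H(a)+\sqrt{2\pi}\,a\Delta}{4a^2\Delta^2}} .
$$
Equation (20) of Ref. [6] has $\Delta$ in place of $\Delta^2$. This is a slip, since minimizing Eq. (29) of that paper over its free coefficient gives our value.

Second, the calculation of Ref. [6] presupposes $R\to1$, and our condition $R(0)>R_c$ is necessary for this. For $R\le0$, Eq. (4) singles out no maximizing rate. If $w_c>0$, then $K(w_c)=0$ and $K$ is Lipschitz, so $\dot w\le C|\gamma|(w-w_c)$ for $w\ge w_c$. By Gronwall's inequality, no locally bounded $\gamma(\alpha)$ can carry a student from $R\le R_c$ to $R>R_c$. Equation (11) thus covers every trajectory to which the original calculation applies.

## V. PARAMETER-FREE OPTIMIZATION

The rate (10) involves $a$ and $R$, which the student does not know. The limits found in Sec. IV give $\gamma_{\rm opt}\to3/2$ for the learnable rule and $\gamma_{\rm opt}\sim-2/(b\alpha)$ otherwise. The latter rate is negative. Following Ref. [6], we keep these two forms and replace their coefficients by a constant $\eta>0$.

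### A. Learnable case

For $g=\eta l$ with $0<\eta<3$, Eq. (9) applies directly. *From every initial condition, $\epsilon\sim3/[\eta(3-\eta)\alpha]$.* The choice $\eta=3/2$ recovers Eq. (11).

### B. Unlearnable case

Take $g=-\eta l/\alpha$, starting at a positive time, and put $\xi=1-R$. Equation (3) becomes
$$
\dot\xi=-\frac p\alpha\,\xi+\frac q{\alpha^2},\qquad p=-\eta(1+R)sK,\qquad q=\tfrac12\eta^2RQ\le\tfrac12\eta^2 .
$$
Here $p>0$ for $R>R_c$, and $p=b\eta+O(\sqrt\xi)$ by Eq. (6). Assume that at some time $\alpha_0$
$$
R(\alpha_0)-\frac{\eta^2}{2\alpha_0}>R_c . \tag{12}
$$
Every trajectory with $R\to1$ satisfies this for large $\alpha_0$.

While $R>R_c$ we have $\dot R\ge-\eta^2/2\alpha^2$, so $R$ never falls below the left side of Eq. (12). Hence $p\ge\delta$ for some $\delta\in(0,1)$. Then $d(\alpha^\delta\xi)/d\alpha\le\frac12\eta^2\alpha^{\delta-2}$, which gives $\xi=O(\alpha^{-\delta})$.

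Consequently $(p-b\eta)/\alpha$ is integrable at infinity. The integrating factor $\mu$, defined by $\dot\mu=p\mu/\alpha$, can thus be normalized so that $\mu\sim\alpha^{b\eta}$. We obtain
$$
0<\frac{d(\mu\xi)}{d\alpha}=\frac{\mu q}{\alpha^2}\sim\tfrac12\eta^2M\alpha^{b\eta-2}.
$$
We integrate this relation and use Eq. (2) in the form $\epsilon-2H(a)\sim\sqrt{2\xi}/\pi$. *The overlap tends to one exactly when Eq. (12) holds at some time, and then*
$$
\epsilon-2H(a)\sim
\begin{cases}
\dfrac\eta\pi\sqrt{\dfrac M{(b\eta-1)\alpha}}, & b\eta>1,\\[3mm]
\dfrac\eta\pi\sqrt{\dfrac{M\log\alpha}\alpha}, & b\eta=1,\\[3mm]
A\,\alpha^{-b\eta/2}, & b\eta<1,
\end{cases} \tag{13}
$$
*where $A>0$ depends on the trajectory.* The first and third lines are the two laws of Ref. [6]. The first prefactor is least at $\eta=2/b$, where it equals that of Eq. (11).

## VI. CONCLUSION

In the variable $w=R/\sqrt{1-R^2}$, optimized AdaTron learning obeys $d(w^2)/d\alpha=K^2/L$, and the error exceeds $2H(a)$ asymptotically by $1/\pi w$. For a wedge of finite width the ratio $K^2/L$ has a positive limit, which gives the $\alpha^{-1/2}$ law and its prefactor at once. The conventional algorithm fails because it minimizes the convex function $L$, whose minimizer is never a minimizer of the error.

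For $a_{c1}<a<\infty$, the zero of $K$ is a barrier that no learning rate can cross. A student starting from $R=0$ must therefore be brought above $R_c$ by some other rule. The best moment to switch to the AdaTron rule is a question we leave open.
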